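# Universality and Punctuated Equilibria in Simple Genetic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-population genetic algorithm with proportional selection, one-point crossover, and bitwise mutation. For every fixed mutation rate $0<\mu<1/2$ and crossover rate $0<\chi\le1$, a suitable static fitness function makes it emulate any given positive quadratic dynamical system. The emulation takes three generations per step, has arbitrarily small relative error per step, and holds from every initial population after a short transient. The strings have polynomial length, and the fitness ratios are exponential in that length. It follows that punctuated equilibria can recur forever, with any prescribed cycle of relative fitness levels. It also follows that predicting the model for polynomially many generations is PSPACE-complete, whereas without crossover the same problem can be solved in probabilistic polynomial time with an NP oracle.

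## 1. Introduction

A simple genetic algorithm (GA) [3] transforms a population of binary strings by repeating two steps:

1. strings enter a gene pool in proportion to their fitness.
2. members of the pool are crossed and mutated.

The first step judges each string without regard to the others, and the second is blind to what the strings contain. One might expect such a mechanism to have a narrow range of behavior.

Vose and Liepins [12] modeled its infinite-population limit as a dynamical system and drew two ideas from the model. The first was an account of punctuated equilibria: a population lingers near an unstable state and then moves to a fitter one. The second was that a *synthetic* GA might follow the model efficiently without keeping a population. Both raise the question of how much the form of the algorithm restricts its dynamics.

We show that the simple GA is universal. Fix rates $0<\mu<1/2$ and $0<\chi\le1$, and take any positive rule by which two parents produce offspring, including frequency-dependent selection. The rule can be built into a static fitness function on longer strings, so that the first bits of the gene pool obey it up to a small error per step (Theorem 1). Consequently, punctuations can go up and down in any prescribed periodic order (Theorem 3), and no polynomial-time synthetic GA works for all fitness functions unless P = PSPACE (Theorem 4). Crossover is responsible for this power: in a black-box setting it saves exponentially many generations, unconditionally (Theorem 5). These results concern infinite populations and specially constructed fitness functions of exponential range.

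The closest earlier results on complexity are those of Arora, Rabani, and Vazirani [2] and Pudlák [8]. They obtained the power of PSPACE from specially designed mating rules and from context-sensitive crossing over, respectively. In contrast, ordinary crossover without selection can be simulated efficiently [9]. Here the operators are the ordinary ones, and only the fitness function is chosen.

On the dynamical side, epochs of increasing fitness were analyzed in Ref. [6], and cycles or chaos were found under nonstandard mutation in Refs. [14, 15]. Weissman [13] recently gave examples of cycles and chaos under constant haploid selection and recombination, in continuous time and without mutation. Universality theorems in the tradition of Smale [10], such as that of Ref. [1] for replicator dynamics, assume frequency-dependent fitness. Ref. [4] approximates arbitrary distributions by one application of a genetic operator and a suitable encoding.

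Section 2 describes the model and a property of mutation. Section 3 states the main theorem and constructs the fitness function, and Section 4 proves the theorem. Sections 5 and 6 apply it to punctuated equilibria and to synthetic GAs. Only elementary probability is needed, apart from standard complexity theory in Section 6.

## 2. Preliminary considerations

Let $\Omega_\ell$ be the set of binary strings of length $\ell$, and let $\Lambda_\ell$ be the set of probability distributions on it. The *weight* $|z|$ of a string is its number of ones. For vectors and measures, $\|\cdot\|$ is the sum of absolute values. We write $x\approx_e y$ if $\exp(-e)\,y\le x\le\exp(e)\,y$, coordinatewise for vectors.

Given a positive fitness function $f$, a population $p^t\in\Lambda_\ell$ has mean fitness and gene pool

$$\bar f_t=\sum_z f(z)p^t(z),\qquad s^t(z)=f(z)p^t(z)/\bar f_t .$$

Two parents are drawn independently from $s^t$. With probability $1-\chi$ the child is a copy of the first. Otherwise one of the $\ell-1$ cuts is chosen uniformly, and the child receives the head of the first parent and the tail of the second. Each bit is then flipped independently with probability $\mu$. The distribution of the result is $p^{t+1}$. This is the model of Ref. [12].

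Unless stated otherwise, $0<\mu<1/2$ and $0<\chi\le1$ are fixed, and constants in $O(\cdot)$ may depend on them. Put $\eta=\mu/(1-\mu)<1$. Note that $p^t(z)\ge\mu^\ell$ for $t\ge1$.

A *cell* is a block of $m$ bits. Let $P(w,j)$ be the probability that a cell of weight $w$ mutates into one of weight $j$. A cell of weight $3-i$ is said to store the *symbol* $i\in\{0,1,2,3\}$. For symbols, put

$$K(i,j)=P(3-i,3-j),\qquad u(j)=\binom m{3-j},\qquad \pi j=\max(j-1,0).$$

The next lemma says that, if symbols occur in suitable proportions $\gamma$, the most likely source of $j$ is $\pi j$.

**Lemma 1.** *There are $m\ge3$, a rational $\lambda<1$, and positive numbers $\gamma(0)=1,\gamma(1),\gamma(2),\gamma(3)$, depending only on $\mu$, such that the following hold with $\psi(j)=\gamma(\pi j)K(\pi j,j)$.*

1. *$P(w,j)\le\lambda P(0,j)$ for $w\in\{1,2\}$ and $j\in\{0,1\}$.*
2. *$\gamma(i)K(i,j)\le\lambda\psi(j)$ for $i\ne\pi j$.*
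3. *$\gamma(j)\le\lambda$ and $u(j)/\psi(j)\le\lambda\,u(0)/\psi(0)$ for $j\ne0$.*
4. *If a cell of weight at most 3 is mutated, conditioned on a final weight $j\le3$, the result is within total variation distance $1/10$ of a uniform cell of weight $j$.*

**Proof.** Let $w,j\le3$, and let $I$ be the size of the intersection of a fixed $w$-subset of the $m$ positions with a uniform $j$-subset. Then $I$ has mean $wj/m$, and $I\ge2$ with probability $O(m^{-2})$. With $\mathcal E$ denoting expectation and $\theta=\eta^{-2}-1>0$,

$$P(w,j)=(1-\mu)^m\binom mj\eta^{w+j}\,\mathcal E\,\eta^{-2I}
=(1-\mu)^m\binom mj\eta^{w+j}\Big(1+\frac{\theta wj}m+O(m^{-2})\Big).$$

Hence $P(w,j)/P(0,j)\to\eta^w$ as $m\to\infty$. Put $g(w)=\eta^{-w}\big(1-\theta(w-1)^2/(2m)\big)$. Then

$$g(w)P(w,j)=(1-\mu)^m\binom mj\eta^{j}\Big(1+\frac{\theta}{2m}\big(j^2+2j-(w-1-j)^2\big)+O(m^{-2})\Big).$$

For large $m$, the unique maximum over $0\le w\le3$ is at $w=\min(j+1,3)$. Let $\gamma(i)=g(3-i)/g(3)$. Both $\gamma(j)$ and $u(j)\psi(0)/(u(0)\psi(j))$ tend to $\eta^j$. Thus the first three assertions hold for a large $m$ and a suitable $\lambda<1$. The conditional distribution in the fourth has density proportional to $\eta^{-2I}$, which is bounded and equals 1 outside a set of probability $O(1/m)$. ∎

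## 3. Formalization

**Definition 1.** A *table* on $\Omega_n$ is a function $T:\Omega_n^3\to[1,R]$. Its *quadratic operator* $\mathcal T:\Lambda_n\to\Lambda_n$ is

$$\mathcal T(r)(c)=\frac1{W(r)}\sum_{a,b}T(a,b,c)\,r(a)\,r(b),\qquad W(r)=\sum_{a,b,c}T(a,b,c)\,r(a)\,r(b).$$

One may regard $T(a,b,c)$ as the number of surviving children $c$ of parents $a$ and $b$. Scaling $T$ does not change $\mathcal T$, so every positive array is allowed. No symmetry is required.

The first $n$ bits of a string are its *display*. Let $r^t\in\Lambda_n$ be the distribution of the display in the gene pool $s^t$.

**Theorem 1.** *Fix $0<\mu<1/2$ and $0<\chi\le1$. For every table $T$ and every $0<\delta<1$ there are a length $\ell=O\big(n(n+\log(R/\delta))\big)$, a positive fitness function $f$ on $\Omega_\ell$, and $t_0=O(\ell)$ such that*

$$r^{t+3}\approx_\delta\mathcal T(r^t)$$

*for every initial population and every $t\ge t_0$. For the uniform initial population this holds for all $t\ge1$, and $r^t\approx_\delta T(0,0,\cdot)/\sum_cT(0,0,c)$ for $t=1,2,3$.*

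*Moreover, $\max f/\min f=2^{O(\ell)}$. Each value $f(z)$ is a factor independent of $T$, multiplied by at most one entry of $T$. For rational parameters, the factor and the index of the entry are computable from $z$ in polynomial time.*

The same construction controls the whole gene pool and the mean fitness.

**Theorem 2.** *Given also $\varphi:\Omega_n\to[1,R]$, one can choose $f$ so that the first paragraph of Theorem 1 holds together with the following. There are $\kappa>0$ and disjoint sets $\mathcal C(a,b,c)$ of strings with display $c$ such that, for every initial population and $t\ge t_0$,*

$$s^{t+3}\big(\mathcal C(a,b,c)\big)\approx_\delta\frac{T(a,b,c)\,r^t(a)\,r^t(b)}{W(r^t)},\qquad
\bar f_{t+5}\approx_\delta\kappa\,\big(1+\varphi\cdot r^t+\varphi\cdot r^{t+1}\big)\frac{W(r^{t+2})}{W(r^{t+1})}.$$

*Conditioned on any one of these sets, $s^t$ is within distance $\delta$ of a distribution that does not depend on $t$.*

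We now define $f$. For Theorem 1 alone, take $\varphi=1$. We may assume that $\delta$ is below a small constant depending on $\mu$. Put

$$V=2^nR/\delta,\qquad \varepsilon=V^{-C},$$

where $C$ is a large absolute integer constant.

**Registers.** Let $\Sigma=\{0,1,2,3\}^{2n+2}$ be the set of *words*, with $\pi$ acting on each coordinate. Then $|\Sigma|\le V^4$, and $\pi^3\sigma=0$ for every word. Let $k=O(\log V)$ be the least integer with $\lambda^k\le\varepsilon/|\Sigma|$. A *register* consists of $(2n+2)k$ cells, and it stores $\sigma$ if each symbol $\sigma_i$ is stored in all $k$ of the cells assigned to it. Define

$$\Gamma(\sigma)=\prod_i\gamma(\sigma_i)^k,\quad \Psi(\sigma)=\prod_i\psi(\sigma_i)^k,\quad U(\sigma)=\prod_iu(\sigma_i)^k,\quad Q(\sigma',\sigma)=\prod_iK(\sigma'_i,\sigma_i)^k .$$

There are $U(\sigma)$ registers storing $\sigma$. Every register storing $\sigma'$ mutates into one of them with probability $Q(\sigma',\sigma)$. By Lemma 1,

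$$\Gamma(\pi\sigma)Q(\pi\sigma,\sigma)=\Psi(\sigma),\qquad\sum_{\sigma'\ne\pi\sigma}\Gamma(\sigma')Q(\sigma',\sigma)\le\varepsilon\Psi(\sigma),\tag{1}$$

$$\Gamma(\sigma)\le\varepsilon\quad\text{and}\quad U(\sigma)/\Psi(\sigma)\le\varepsilon\,U(0)/\Psi(0)\qquad(\sigma\ne0).\tag{2}$$

**Strings.** A string consists of six consecutive parts:

$$\text{display}\ \big|\ \text{left register}\ \big|\ \text{left marker}\ \big|\ \text{spacer}\ \big|\ \text{right marker}\ \big|\ \text{right register}.$$

The spacer has $S=\lceil8m/(1-\lambda)\rceil$ bits. Each marker has $L$ cells, with $L$ chosen below. Let $D=O(nk)$ be the total length of the display and the registers, so that $\ell=D+2mL+S$. A marker is *spotted* if each of its cells has weight one.

Among the strings whose spacer is zero and whose left and right registers store $\sigma$ and $\tau$, we distinguish the following *classes*:

- $\mathrm{head}(\sigma,\tau)$: display zero, left marker zero, right marker spotted.
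- $\mathrm{tail}(\sigma,\tau,c)$: display $c$, left marker spotted, right marker zero.

**Fitness.** For $a\in\Omega_n$ and a symbol $i$, put $[a]_i=(i,ia_1,\dots,ia_n)$. Define the words

$$a^{(i)}=([a]_i,[a]_0)\quad(i=1,2,3),\qquad(a,b)^{(i)}=([a]_i,[b]_{i-1})\quad(i=2,3).$$

They are distinct and nonzero, and $\pi$ acts on them by

$$a^{(3)}\mapsto a^{(2)}\mapsto a^{(1)}\mapsto0,\qquad(a,b)^{(3)}\mapsto(a,b)^{(2)}\mapsto a^{(1)}.$$

Define arrays $A$ and $B$ as follows, for all $a,b,c\in\Omega_n$ and $\sigma\in\Sigma$. All other entries are zero.

$$\begin{gathered}
A(0,0)=A(a^{(1)},a^{(2)})=A((a,b)^{(2)},b^{(3)})=1,\qquad A(0,a^{(2)})=A(0,a^{(3)})=\varphi(a),\\
B((a,b)^{(3)},0,c)=T(a,b,c),\qquad B(0,0,c)=V^{-5}\,T(0,0,c),\\
B(\sigma,c^{(1)},c)=B(\sigma,a^{(2)},c)=B(\sigma,0,c).
\end{gathered}$$

Observe that

$$A(\sigma,\tau)\le A(0,\tau),\qquad B(\sigma,\tau,c)\le B(\sigma,0,c).\tag{3}$$

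A class, and each string in it, is *viable* if its entry of $A$ (for heads) or $B$ (for tails) is positive. On viable classes set

$$f\big(\mathrm{head}(\sigma,\tau)\big)=\frac{\varepsilon\,\Gamma(\sigma)A(\sigma,\tau)}{\Psi(\sigma)\Psi(\tau)},\qquad
f\big(\mathrm{tail}(\sigma,\tau,c)\big)=\frac{\eta^{-|c|}\,\Gamma(\tau)B(\sigma,\tau,c)}{\Psi(\sigma)\Psi(\tau)}.\tag{4}$$

These values lie in $[1/E,E]$ for a power of two $E=2^{O(D)}$ that does not depend on $T$ or $\varphi$. Put

$$\beta=\chi\mu^D/\ell,\qquad q=2^{-D-4}\beta/E^2,\qquad\omega=2^{n+1}\lambda^{L-1}.$$

Since $\varepsilon\ge\lambda^D$, we can take $L$ to be a constant multiple of $D$ so large that

$$\omega\le\varepsilon\beta q.\tag{5}$$

Every string that is not viable receives fitness $\mu^{2\ell}\lambda^L/(2E)$.

This completes the construction. The bound on $\ell$ and the second paragraph of Theorem 1 are immediate from it.

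## 4. Basic properties

By the first part of Lemma 1, a child is far more likely to land in a class if its markers are nearly zero before mutation. This requires crossing a head string with a tail string, between the registers. The population therefore acts as if it had two mating types. Left words are inherited only from head strings, and right words only from tail strings.

To make this precise, let $X_t(\sigma)$ be the mass in $s^t$ of viable head strings with left word $\sigma$. Let $Y_t(\tau)$ be the mass of viable tail strings with right word $\tau$. We regard these as row vectors.

**Lemma 2.** *There are $t_1=O(\ell)$ and positive numbers $h_t$ such that*

$$\begin{aligned}
p^{t+1}\big(\mathrm{head}(\sigma,\tau)\big)&\approx_{3\varepsilon}h_t\,(X_tQ)(\sigma)\,(Y_tQ)(\tau),\\
p^{t+1}\big(\mathrm{tail}(\sigma,\tau,c)\big)&\approx_{3\varepsilon}h_t\,\eta^{|c|}\,(X_tQ)(\sigma)\,(Y_tQ)(\tau),
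\end{aligned}$$

*and the strings that are not viable have mass at most $\varepsilon$ in $s^t$. This holds for every initial population when $t\ge t_1$, and for the uniform one when $t\ge0$.*

*For $t\ge t_1$ we also have $h_t\approx_\varepsilon h$ for a constant $h$, and $s^t$ conditioned on any class is within distance $7D\varepsilon$ of a fixed distribution on that class.*

The proof is in the appendix.

The right word of a head string is not passed on, but it affects the fitness of that string. The success of a left word thus depends on the frequencies of the right words, and conversely. Since $A$ and $B$ are chosen separately, the two dependencies can differ.

Define

$$x_t(\sigma)=\frac{X_t(\sigma)}{\Gamma(\sigma)X_t(0)},\qquad\xi_{t+1}(\sigma)=\frac{(X_tQ)(\sigma)}{\Psi(\sigma)X_t(0)},$$

and define $y_t$ and $\zeta_{t+1}$ from $Y_t$ in the same way. By (1),

$$x_t(\pi\sigma)\le\xi_{t+1}(\sigma)\le x_t(\pi\sigma)+\varepsilon\max x_t.\tag{6}$$

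In particular $\xi_{t+1}(0)\ge x_t(0)=1$. The same holds for $y$ and $\zeta$.

Put $\alpha_t=h_{t-1}X_{t-1}(0)Y_{t-1}(0)/\bar f_t$. Whenever Lemma 2 applies to generation $t-1$, it combines with (4) to give, for viable classes,

$$\begin{aligned}
s^t\big(\mathrm{head}(\sigma,\tau)\big)&\approx_{3\varepsilon}\alpha_t\,\varepsilon\,\Gamma(\sigma)A(\sigma,\tau)\,\xi_t(\sigma)\zeta_t(\tau),\\
s^t\big(\mathrm{tail}(\sigma,\tau,c)\big)&\approx_{3\varepsilon}\alpha_t\,\Gamma(\tau)B(\sigma,\tau,c)\,\xi_t(\sigma)\zeta_t(\tau).
\end{aligned}\tag{7}$$

Let

$$A_t(\sigma)=\sum_\tau A(\sigma,\tau)\zeta_t(\tau),\qquad B_t(\tau)=\sum_{\sigma,c}B(\sigma,\tau,c)\xi_t(\sigma).$$

We write $x\doteq y$ if $|x-y|\le\varepsilon V^{O(1)}$, where the exponent is absolute and *independent of $C$*. This relation is preserved by sums of $V^{O(1)}$ terms, by multiplication of quantities of size $V^{O(1)}$, and by division by quantities at least $V^{-O(1)}$. Every use below involves a bounded number of such operations, so the estimates are uniform in $t$.

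**Lemma 3.** *There is $t_2=O(\ell)$ such that the following holds for every initial population when $t\ge t_2$, and for the uniform one when $t\ge1$. The relations (7) are valid, $\xi_t$ and $\zeta_t$ are bounded by 3, and*

$$\xi_{t+1}(\sigma)\doteq\xi_t(\pi\sigma)\frac{A_t(\pi\sigma)}{A_t(0)},\qquad
\zeta_{t+1}(\sigma)\doteq\zeta_t(\pi\sigma)\frac{B_t(\pi\sigma)}{B_t(0)}.\tag{8}$$

*If $\pi\sigma=0$, then $\xi_t(\sigma)\doteq\zeta_t(\sigma)\doteq1$. For the uniform initial population, $\xi_1(\sigma)\doteq\zeta_1(\sigma)\doteq0$ if $\pi\sigma\ne0$.*

**Proof.** We treat $x$ and $\xi$; the argument for $y$ and $\zeta$ is the same. Summing (7) over $\tau$ gives

$$x_t(\sigma)\approx_{6\varepsilon}\frac{\xi_t(\sigma)A_t(\sigma)}{\xi_t(0)A_t(0)}.\tag{9}$$

Let $M_t=\max x_t$. By (3), (6), and (9),

$$x_{t+1}(\sigma)\le e^{6\varepsilon}\big(x_t(\pi\sigma)+\varepsilon M_t\big).$$

Hence $M_{t+1}\le e^{7\varepsilon}M_t$. Since $\pi^3\sigma=0$, three applications give

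$$M_{t+3}\le e^{21\varepsilon}(1+3\varepsilon M_t)\le\max(2,M_t/2).$$

For $t\ge1$ we have $X_t(0)\ge\mu^\ell/E^2$, so $M_t\le2^{O(\ell)}$. Therefore $M_t\le2$ from some generation $O(\ell)$ onward.

For the uniform population, $X_0(\sigma)$ is proportional to

$$\Gamma(\sigma)\frac{U(\sigma)}{\Psi(\sigma)}\sum_\tau A(\sigma,\tau)\frac{U(\tau)}{\Psi(\tau)}.$$

By (2) and (3), $x_0(\sigma)\le\varepsilon$ for $\sigma\ne0$. Thus $M_0=1$, and $M_t\le2$ for all $t$.

When $M_t\le2$, (6) gives $\xi_{t+1}\le3$ and $\xi_{t+1}(\sigma)\doteq x_t(\pi\sigma)$. Together with (9), this proves every assertion. ∎

Equation (8) describes a pipeline. Right words record the display distribution and hold it for two generations. Left words read that record twice, and so form its product with itself. The array $B$ then applies $T$ to the product.

**Proof of Theorems 1 and 2.** Let $t$ be as in Lemma 3. Then

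$$1\le A_t(0)\le3(1+2^{n+1}R)\le V,\qquad V^{-5}\le B_t(0)\le V^{O(1)}.$$

Define a probability vector by

$$\rho_t(c)=\frac1{B_t(0)}\sum_\sigma B(\sigma,0,c)\,\xi_t(\sigma).$$

For each $\sigma$, the entries $B(\sigma,0,c)$ differ by a factor of at most $R$, so $\rho_t(c)\ge1/V$.

Summing (7) over the viable classes $\mathrm{tail}(\sigma,0,c)$ shows that $\alpha_t\le2V^5$. Every other viable class carries a factor $\varepsilon$ or $\Gamma(\tau)\le\varepsilon$ in (7), and the remaining strings have mass at most $\varepsilon$. It follows that

$$Y_t(0)\doteq1,\qquad\alpha_tB_t(0)\doteq1,\qquad r^t\doteq\rho_t.\tag{10}$$

By the definitions of $A$ and $B$,

$$B_t(a^{(1)})=\rho_t(a)B_t(0),\quad B_t(a^{(2)})=B_t(0),\quad A_t(a^{(1)})=\zeta_t(a^{(2)}),\quad A_t((a,b)^{(2)})=\zeta_t(b^{(3)}).$$

Substituting in (8), we obtain successively

$$\begin{gathered}
\zeta_{t+1}(a^{(2)})\doteq\rho_t(a),\qquad\zeta_{t+2}(a^{(3)})\doteq\rho_t(a),\\
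\xi_{t+2}((a,b)^{(2)})\doteq\frac{\rho_t(a)}{A_{t+1}(0)},\qquad
\xi_{t+3}((a,b)^{(3)})\doteq\frac{\rho_t(a)\rho_t(b)}{A_{t+1}(0)A_{t+2}(0)}.
\end{gathered}\tag{11}$$

Consequently

$$B_{t+3}(0)\,\rho_{t+3}(c)\doteq V^{-5}T(0,0,c)+\frac{\sum_{a,b}T(a,b,c)\rho_t(a)\rho_t(b)}{A_{t+1}(0)A_{t+2}(0)}.$$

The first term is at most $V^{-4}$ and the second is at least $V^{-2}$.

Now let $\approx$ denote $\approx_{O(V^{-2})}$, which implies $\approx_\delta$ since $\delta$ is small. Fix $C$ so large that each of our relations $\doteq$ between quantities at least $V^{-O(1)}$ implies $\approx$. Then

$$r^{t+3}\approx\mathcal T(r^t),\qquad B_{t+3}(0)\approx\frac{W(r^t)}{A_{t+1}(0)A_{t+2}(0)}.\tag{12}$$

For the uniform initial population, Lemma 3 shows that $\xi_t(\sigma)\doteq\zeta_t(\sigma)\doteq0$ if $t\in\{1,2\}$ and $\pi^t\sigma\ne0$. Also $\xi_3((a,b)^{(3)})\doteq0$, because its expression in (8) contains the factor $\zeta_2(b^{(3)})$. Hence $B_t(0)\rho_t(c)\doteq V^{-5}T(0,0,c)$ for $t=1,2,3$. This proves Theorem 1, with $t_0=\max(t_1,t_2)$.

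For Theorem 2, let $\mathcal C(a,b,c)=\mathrm{tail}((a,b)^{(3)},0,c)$. The formula for its mass follows from (7) and (10)–(12). The assertion about conditional distributions follows from Lemma 2, since $7D\varepsilon\le\delta$.

Finally, (7) and (10) give $X_t(0)\approx\varepsilon A_t(0)/B_t(0)$. By the definition of $\alpha_{t+5}$ and by (12),

$$\bar f_{t+5}\approx\varepsilon h\,A_{t+4}(0)\frac{B_{t+5}(0)}{B_{t+4}(0)}\approx\varepsilon h\,A_{t+2}(0)\frac{W(r^{t+2})}{W(r^{t+1})}.$$

By (11), $A_{t+2}(0)\approx1+\varphi\cdot r^t+\varphi\cdot r^{t+1}$. Take $\kappa=\varepsilon h$. ∎

If the bound on the string length is dropped and a longer delay is allowed, the operator need not be quadratic.

**Corollary 1.** *For every continuous $\mathcal H:\Lambda_n\to\Lambda_n$ and $\delta>0$ there are $\ell$, a positive $f$ on $\Omega_\ell$, and $d\ge1$ such that the distribution $r^t$ of the first $n$ bits satisfies $\|r^{t+d}-\mathcal H(r^t)\|\le\delta$ for every initial population and all large $t$.*

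**Proof.** Let $\hat r$ be the empirical distribution of $2^j$ independent samples from $r$. As in Bernstein's approximation theorem, we can choose $j$ so that $\|\mathcal E\,\mathcal H(\hat r)-\mathcal H(r)\|\le\delta/2$ for all $r$.

Consider strings with layers $0,\dots,j$, where layer $i$ lists $2^i$ elements of $\Omega_n$. Let $T_0(a,b,\cdot)$ be the law of the following child. Its layer $i+1$ concatenates the layers $i$ of $a$ and $b$. Its layer 0 is drawn from $\mathcal H$ of the empirical distribution of layer $j$ of $a$.

If layer 0 has law $r$, then after $i\le j$ iterations layer $i$ consists of independent samples from $r$. After $j+1$ iterations, layer 0 therefore has law $\mathcal E\,\mathcal H(\hat r)$. The operator of the table $1+T_0/\vartheta$ converges uniformly to that of $T_0$ as $\vartheta\to0$. Apply Theorem 1 to this table with accuracy $\vartheta$, for small $\vartheta$, and take $d=3(j+1)$. ∎

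## 5. Punctuated equilibria

In Ref. [12] the direction of a punctuation is inferred from the action of selection alone. The next theorem shows that the full dynamics has no such direction. The order of the epochs, their lengths (in multiples of three), and their relative fitness levels can all be prescribed.

**Theorem 3.** *Fix $0<\mu<1/2$ and $0<\chi\le1$. Let $J\ge2$ and $\delta>0$. Let $z_1,\dots,z_J$ be strings of equal length, $g_1,\dots,g_J$ positive numbers, and $d_1,\dots,d_J\ge2$ integers. Divide the generations $1,2,\dots$ into consecutive epochs of lengths $3d_1,\dots,3d_J$, repeated cyclically.*

*There are a length $\ell$, a positive fitness function, a number $\kappa>0$, and distributions $s_1,\dots,s_J\in\Lambda_\ell$ with the following properties. The $s_j$ have disjoint supports, and $s_j$ is supported on strings beginning with $z_j$. From the uniform initial population,*

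$$\|s^t-s_j\|\le\delta\qquad\text{and}\qquad\bar f_t\approx_\delta\kappa g_j$$

*for every sufficiently late generation $t$ in an epoch of index $j$, apart from the first five generations of that epoch.*

**Proof.** Let $I=\sum_jd_j$. Divide the steps $1,\dots,I$, taken modulo $I$, into consecutive runs of lengths $d_1,\dots,d_J$, and let $j(i)$ be the run containing $i$. Call $i$ a *switch* if $j(i+1)\ne j(i)$.

For a suitable $n$, choose distinct nonzero strings $a_1,\dots,a_J,c_1,\dots,c_I\in\Omega_n$, with $a_j$ beginning with $z_j$. The $a_j$ will be the dominant strings, and the $c_i$ will be rare strings that keep time. Choose $\varphi\ge1$ with $1+2\varphi(a_j)$ proportional to $g_j$. For a small $\vartheta>0$ put

$$\begin{aligned}
&T(a_j,a_j,a_j)=1,\qquad T(0,0,a_1)=1,\qquad T(0,0,c_1)=\vartheta,\\
&T(c_i,c_i,c_{i+1})=\vartheta^{-1}\quad\text{if $i$ is not a switch},\\
&T(c_i,c_i,c_{i+1})=\vartheta^{-2},\quad T(c_i,c_i,a_{j(i+1)})=\vartheta^{-3}\quad\text{if $i$ is a switch}.
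\end{aligned}$$

Let all other entries be $\vartheta^5$. Apply Theorems 1 and 2 to the table $\vartheta^{-5}T$ with accuracy $\vartheta$. Their conclusions are unaffected by scaling, so we calculate with $T$. In this proof, constants may depend on the prescribed data but not on $\vartheta$.

Say that $r$ is in *phase $i$ with slack $e$* if:

- $r(c_i)\approx_e\vartheta$;
- $r(a_j)\le2\vartheta$ for $j\ne j(i)$;
- every string other than $c_i,a_1,\dots,a_J$ has mass at most $\vartheta^4$.

Suppose that $r^t$ is in phase $i$ with slack $e\le1/10$, and put $v=r^t(c_i)$. Then $r^t(a_{j(i)})=1-O(\vartheta)$. In the unnormalized image of $r^t$, the entries $T(a_j,a_j,a_j)$ contribute $1-O(\vartheta)$ to $a_{j(i)}$ and at most $4\vartheta^2$ to each other $a_j$. Apart from these and the listed entries with parents $(c_i,c_i)$, the total contribution is $O(\vartheta^5)$.

If $i$ is not a switch, then $W(r^t)=1+O(\vartheta)$ and $c_{i+1}$ receives $v^2/\vartheta$. So $r^{t+3}$ is in phase $i+1$ with slack $2e+O(\vartheta)$.

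If $i$ is a switch, then $W(r^t)=v^2\vartheta^{-3}(1+O(\vartheta))$. After normalization, $c_{i+1}$ has mass $\vartheta(1+O(\vartheta))$, and $a_{j(i)}$ has mass at most $\vartheta\exp(2e)(1+O(\vartheta))\le2\vartheta$. So $r^{t+3}$ is in phase $i+1$ with slack $O(\vartheta)$, independently of $e$.

The distributions $r^1,r^2,r^3$ are in phase 1 with slack $O(\vartheta)$. Each switch resets the slack, so it never exceeds $O(2^I\vartheta)$, which is below $1/10$ for small $\vartheta$. By induction, $r^{3i-2},r^{3i-1},r^{3i}$ are in phase $i$ for every $i\ge1$.

If $t-5$ and $t$ lie in the same epoch, of index $j$, then the phases of $r^{t-5},r^{t-4},r^{t-3}$ belong to run $j$ and are not switches. Theorem 2 gives

$$s^t\big(\mathcal C(a_j,a_j,a_j)\big)=1-O(\vartheta),\qquad\bar f_t=\kappa\,\big(1+2\varphi(a_j)\big)\big(1+O(\vartheta)\big).$$

Let $s_j$ be the fixed distribution on $\mathcal C(a_j,a_j,a_j)$, rescale $\kappa$, and take $\vartheta$ small. ∎

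For example, a gene pool can remain almost unchanged for a million generations, move within a few generations to a state with a thousandth of the mean fitness, rest there equally long, and return. It repeats this forever, with no sampling noise and no change in the fitness function.

## 6. Synthetic genetic algorithms

A synthetic GA should at least be able to report the frequency of one bit. For fixed rational $\mu$ and $\chi$, the *prediction problem* is the following. The input is a Boolean circuit computing a positive integer fitness function in binary, and a number $t$ in unary. The initial population is uniform, and it is promised that at least $2/3$ of $s^t$ agrees on the first bit. The task is to find that bit.

The next lemma evaluates a complete binary tree one level at a time. The idea of doing so with quadratic systems is due to Refs. [2, 8]. Theorem 1 carries it over to the simple GA.

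Given $g_0:\Omega_N\to\{0,1\}$ and operations $\circ_1,\dots,\circ_N\in\{\wedge,\vee,\oplus\}$, define

$$g_j(v)=g_{j-1}(v0)\circ_jg_{j-1}(v1)\qquad(v\in\Omega_{N-j}).$$

Thus $g_N$ is a single bit.

**Lemma 4.** *There is a positive fitness function on strings of length $O(N^5)$ such that, from every initial population, at least $2/3$ of the gene pool begins with $g_N$ in every generation after the first $O(N^5)$. Each fitness value depends on at most one value of $g_0$. For rational rates it is computable in polynomial time with one query to $g_0$.*

**Proof.** We use strings with layers $0,\dots,N$, where layer $j$ lies in $\Omega_{N-j}\times\{0,1\}$. Layer $N$ is placed first. The total length is $n=O(N^2)$. Let

$$T(a,b,c)=T_0(c_0)\prod_{j=1}^NT_j(a_{j-1},b_{j-1},c_j),$$

where subscripts on strings denote layers. Each factor is 1, except that

$$T_0\big((v,g_0(v))\big)=R_0,\qquad T_j\big((v0,x),(v1,y),(v,x\circ_jy)\big)=R_0$$

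for all $v,x,y$. Define distributions on the layers by $r_0\propto T_0$ and

$$r_j(c)\propto\sum_{a,b}T_j(a,b,c)\,r_{j-1}(a)\,r_{j-1}(b).$$

Suppose $r=r_0\otimes\dots\otimes r_{j-1}\otimes r'$, where $r'$ is any law of the remaining layers. The product form of $T$ gives $\mathcal T(r)=r_0\otimes\dots\otimes r_j\otimes r''$ for some $r''$. Starting from $j=0$, we conclude that $\mathcal T^{N+1}(r)=r_0\otimes\dots\otimes r_N$ for every $r$.

Let $\bar r_j$ be uniform on the graph of $g_j$, and put $\Delta_j=\|r_j-\bar r_j\|$. Then $\Delta_0\le2/R_0$. For $j\ge1$, the array $T_j/R_0$ differs entrywise by at most $1/R_0$ from the indicator of its exceptional entries. This indicator assigns at most one child to each pair. It maps $\bar r_{j-1}\otimes\bar r_{j-1}$ to $2^{-(N-j)-2}\,\bar r_j$, which has mass at least $2^{-N-1}$. Normalizing gives

$$\Delta_j\le2^{N+2}\big(2\Delta_{j-1}+2^N/R_0\big).$$

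Hence $\Delta_N\le1/10$ for a suitable power of two $R_0=2^{O(N^2)}$.

Apply Theorem 1 with $R=R_0^{N+1}$ and $\delta=4^{-N-3}$, so that $\ell=O(N^5)$. Since $r\approx_er'$ implies $\mathcal T(r)\approx_{4e}\mathcal T(r')$, for $t\ge t_0$ we have

$$r^{t+3(N+1)}\approx_{1/16}\mathcal T^{N+1}(r^t)=r_0\otimes\dots\otimes r_N.$$

The first bit therefore equals $g_N$ with probability at least $0.95\exp(-1/16)>2/3$. Each entry of $T$ involves one value of $g_0$, which gives the remaining assertions. ∎

**Theorem 4.** *Fix rational rates with $0<\mu<1/2$. If $0<\chi\le1$, the prediction problem is PSPACE-complete. If $\chi=0$, it can be solved in probabilistic polynomial time with an NP oracle.*

**Proof.** The truth value of a quantified Boolean formula is $g_N$, where $g_0$ is its quantifier-free part and the $\circ_j$ are $\wedge$ or $\vee$ according to the quantifiers. The fitness values in Lemma 4 have a common denominator of polynomial bit length, so they can be scaled to integers. This proves hardness.

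For membership, omit the normalizations and multiply the recombination probabilities by a common denominator. The gene pool is then proportional to an integer vector $Z^t$ satisfying

$$Z^0=f,\qquad Z^{t+1}(z)=f(z)\sum_{x,y}G(x,y,z)\,Z^t(x)\,Z^t(y),$$

where the integers $G(x,y,z)$ are computable in polynomial time. The number of terms and their bit lengths are at most exponential in a polynomial of the input size. Multiplication, iterated addition, and comparison have logspace-uniform circuits of polylogarithmic depth. The answer is therefore computed by a circuit of polynomial depth whose connections are computable in polynomial space. Depth-first evaluation uses polynomial space.

If $\chi=0$, the unnormalized recursion can be taken to be linear. The mass of the strings with a given first bit is then a sum over sequences of $t+1$ strings. Each term is a nonnegative integer computable in polynomial time, so the sum is a #P function. By Stockmeyer's theorem [11], every #P function can be approximated within a factor $1.1$ in probabilistic polynomial time with an NP oracle. Comparing the two approximations finds the bit. ∎

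Large fitness ratios alone make prediction NP-hard, since selection can pick out a hidden string. Theorem 4 says that, once crossover is present, even an NP oracle does not suffice unless PSPACE collapses into the polynomial hierarchy. The following version of this separation needs no complexity assumption.

**Theorem 5.** *Consider fitness functions that depend on $2^N$ input bits, where the fitness of each string depends on at most one of the bits. Start from the uniform population.*

1. *For fixed $0<\mu<1/2$ and $0<\chi\le1$, there is such a family, with $\ell$ and $t$ both $O(N^5)$, for which at least $2/3$ of $s^t$ begins with the parity of the input, for every input.*
2. *For $\chi=0$, and any string length and mutation rate, if more than half of $s^t$ begins with the parity for every input, then $t\ge2^N-1$.*

**Proof.** The first part is Lemma 4 with every operation equal to $\oplus$.

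For the second we use the argument of Minsky and Papert [5]. Each fitness value is an affine function of the input bits. In the linear recursion, the unnormalized mass with first bit 1, minus that with first bit 0, is therefore a polynomial of degree at most $t+1$. Its sign gives the parity, so it has nonzero inner product with the parity character. But every polynomial of degree less than $2^N$ is orthogonal to that character. ∎

## 7. Summary and future research

A static fitness function can divide a population into two mating types, and can give mutation a preferred direction in time. These two effects let the infinite-population simple GA emulate any positive quadratic operator. Its punctuations need not improve the population and need not end. Its behavior over polynomially many generations is as hard to predict as that of a general quadratic system.

Any general guarantee of progress, or any efficient synthetic GA, must therefore rest on further assumptions. The construction suggests where to look for them.

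First, it uses fitness ratios exponential in $\ell$ and offspring that are exponentially rare. A large enough finite population follows the model for any fixed number of generations with high probability [7], but we claim nothing for populations of polynomial size. We leave open the complexity of prediction when fitness ratios are bounded.

Second, it takes $\ell$ large compared with $1/\mu$. For Theorem 3 with $\chi<1$, some such condition is necessary. A string $z$ of maximal fitness satisfies

$$s^{t+1}(z)\ge(1-\chi)(1-\mu)^\ell\,\frac{\max f}{\bar f_{t+1}}\,s^t(z).$$

The long-run geometric mean of $\bar f_t$ is thus at least $(1-\chi)(1-\mu)^\ell\max f$. When $\mu=1/\ell$, the population cannot spend a fixed fraction of its time at arbitrarily low relative fitness. It would be interesting to know which histories are possible at that rate, and whether Theorem 1 extends to uniform crossover.

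## Appendix

We prove Lemma 2. Throughout, either $t\ge1$ or the initial population is uniform, so $p^t\ge\mu^\ell$ pointwise. Then $\bar f_t\ge\mu^\ell/E$. The strings that are not viable therefore have mass at most $\mu^\ell\lambda^L/2\le\varepsilon$ in $s^t$. Put

$$w=(1-\mu)^{n+S}P(0,0)^LP(0,1)^L\ge\mu^\ell.$$

This is the probability that a zero display, zero markers, and a zero spacer mutate into those of a head string. For a tail string with display $c$, the probability is $w\eta^{|c|}$.

Call a mating *regular* if the first parent is a viable head string, the second is a viable tail string, and they are crossed at a cut lying between the two registers.

**1. Irregular matings contribute at most $w\omega$ to each class.** Matings with a parent that is not viable have probability at most $\mu^\ell\lambda^L\le w\lambda^L$.

In any other irregular mating, the child before mutation has at least $L-1$ marker cells of weight one. There are three cases:

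- The child is a copy, or the cut is not between the registers. Both markers then come from one parent, and one of them is spotted.
- The parents are both head strings or both tail strings. One marker is then spotted in both, and at most one of its cells is cut.
- The first parent is a tail string and the second is a head string. The child then receives the whole left marker of the first or the whole right marker of the second.

In each case the spacer is zero and all marker cells have weight at most two. By Lemma 1(1), the child mutates into a given class with probability at most $\lambda^{L-1}w/(1-\mu)^n\le2^n\lambda^{L-1}w$. The two bounds add up to at most $w\omega$.

**2. The contribution of regular matings.** The *pattern* of a string in a class is the content of its spotted marker, read outward from the spacer. Let $\nu_0$ be the uniform distribution on patterns.

In a regular mating the child receives a zero display, the left register of its first parent, and the right register of its second. The $S+1$ cuts in or adjacent to the spacer give it two zero markers. A cut $j$ bits deep into a marker gives it at least $\lfloor j/m\rfloor$ marker cells of weight one, and none of larger weight. By Lemma 1(1), its probability of entering a class is then at most $\lambda^{\lfloor j/m\rfloor}$ times that for a cut in the spacer. Moreover,

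$$\sum_{j\ge1}\lambda^{\lfloor j/m\rfloor}\le\frac m{1-\lambda}\le\frac{S+1}8.$$

The effect of a cut in the right marker depends only on the pattern of the head parent. The effect of a cut in the left marker depends only on that of the tail parent. As a measure on the child's pattern, the regular contribution to $\mathrm{head}(\sigma,\tau)$ is therefore

$$\frac{\chi(S+1)w}{\ell-1}\sum_{\sigma',\tau'}X_t(\sigma')Y_t(\tau')\,Q(\sigma',\sigma)Q(\tau',\tau)\,H(\nu_{\sigma'},\nu'_{\tau'}),\tag{13}$$

where

$$H(\nu,\nu')=\nu_0+H_1\nu+H_2\nu'.$$

Here $\nu_{\sigma'}$ and $\nu'_{\tau'}$ are the pattern distributions of the strings counted by $X_t(\sigma')$ and $Y_t(\tau')$. The maps $H_1,H_2$ are fixed positive linear maps of norm at most $1/8$. In particular, $1\le\|H(\nu,\nu')\|\le5/4$.

By reflection in the spacer, the contribution to $\mathrm{tail}(\sigma,\tau,c)$ is the same expression multiplied by $\eta^{|c|}$, with the arguments of $H$ exchanged.

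**3. Regular matings dominate.** Let $\Pi_t=\|X_t\|\,\|Y_t\|$. By (13), regular matings contribute at least $w\beta\Pi_t$ to each class. They contribute at most $w\Pi_t$, since they have probability at most $\Pi_t$ and each leads to the class with probability at most $w$.

There are at most $2^D$ classes, and viable strings form at least half of the gene pool. Each viable class thus has mass at least

$$\frac{2^{-D-1}}{E^2}\cdot\frac{\beta\,\Pi_t}{\Pi_t+\omega}$$

in $s^{t+1}$. One of $\|X_{t+1}\|$ and $\|Y_{t+1}\|$ is at least $1/4$. Using (5), we get

$$\Pi_{t+1}\ge q\min(1,\Pi_t/\omega)\ge\min(q,2\Pi_t).$$

Since $\Pi_1\ge(\mu^\ell/E^2)^2$, we have $\Pi_t\ge q$ from some generation $O(\ell)$ onward.

For the uniform population this holds from $t=0$. Indeed, each class contains at least $m^L$ strings, and all classes together contain at most $2^{D+1}m^L$. The same argument then gives $\Pi_0\ge2^{-D-4}/E^2\ge q$.

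When $\Pi_t\ge q$, the irregular contribution to each class is at most $\omega/(\beta q)\le\varepsilon$ times the regular one.

**4. Patterns become independent of classes.** Define

$$\nu_{t+1}=\frac{H(\nu_t,\nu_t)}{\|H(\nu_t,\nu_t)\|},\qquad h_t=\frac{\chi(S+1)w}{\ell-1}\,\|H(\nu_t,\nu_t)\|.$$

Let $e_t\le2$ be the largest distance between $\nu_t$ and the pattern distribution within a class in generation $t$. This distribution is the same in $p^t$ and $s^t$, because $f$ is constant on each class.

Every measure $H(\nu_{\sigma'},\nu'_{\tau'})$ in (13) is within $e_t/4$ of $H(\nu_t,\nu_t)$, and so is their weighted average. All these measures have mass at least one. The mass of the average is therefore $\approx_{e_t/4}\|H(\nu_t,\nu_t)\|$, and its normalization is within $e_t/2$ of $\nu_{t+1}$.

When $\Pi_t\ge q$, adding the irregular contribution yields the two formulas of Lemma 2 with error $e_t/4+\varepsilon$, and also

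$$e_{t+1}\le e_t/2+2\varepsilon.$$

Thus $e_t\le8\varepsilon$ after $O(\log(1/\varepsilon))=O(\ell)$ further generations. For the uniform population $e_0=0$, so this bound always holds. The error is then at most $3\varepsilon$, as claimed.

The same estimate gives $\|\nu_{t+2}-\nu_{t+1}\|\le\|\nu_{t+1}-\nu_t\|/2$. Hence $\nu_t$ and $h_t$ converge geometrically to limits $\nu$ and $h$. After $O(\ell)$ generations, $\|\nu_t-\nu\|\le\varepsilon$ and $h_t\approx_\varepsilon h$.

**5. Registers become uniform within classes.** Couple a random member of a class in generation $t$ with a *shadow*. This is a string of the same class and pattern whose registers are uniform among those storing the required words, independently of each other and of the pattern. Let $d_t\le D$ be the largest, over all classes, of the least possible expected number of cells in which the two strings differ.

Suppose $\Pi_t\ge q$. Condition on a regular mating, on the classes of the parents, and on the class of the child. This reweights the pair of parents by a density of at most $5/4$ that depends only on their patterns. The two inherited shadow registers therefore remain uniform and independent of the patterns. They differ from the true ones in at most $5d_t/2$ cells on average.

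Mutate the true and shadow cells conditionally on their required final weights. Equal cells can be kept equal. By Lemma 1(4), unequal cells can be coupled to agree with probability at least $4/5$. By symmetry the new shadow registers are uniform, and they are independent of the child's pattern.

Irregular matings account for at most a fraction $\varepsilon$ of the class, and for them we draw fresh shadow registers. Hence

$$d_{t+1}\le d_t/2+D\varepsilon,$$

so $d_t\le3D\varepsilon$ after $O(\ell)$ further generations. The distribution within each class is then within $2d_t+9\varepsilon\le7D\varepsilon$ of the one with uniform registers and an independent pattern of law $\nu$. ∎
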